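# On the Price of Scalability in H-infinity Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

For systems with a symmetric Hurwitz state matrix, a known closed-form control law remains H-infinity optimal when actuators are added or removed, although the other actuators keep their laws. We determine how far this property extends. The price of scalability of a plant is the best factor, relative to a complete redesign, that fixed linear time-invariant laws can guarantee for all subsets of any finite list of actuators. For $\dot x=Ax+Bu+w$ with $A$ Hurwitz and performance output $(x,u)$, the price is one if and only if $A$ is symmetric. For every square, stable, minimum-phase and strictly proper plant $P$, with actuators and disturbances entering at its input, a closed-form law bounds the price by the resonance peak $\|P(s)P(0)^{-1}\|_\infty$. Our main result is a matching lower bound. Appending two first-order buffers to the plant leaves the peak unchanged, and the price converges to the peak as their leak rate tends to zero. For static laws, this lower bound holds even if actuators are only added.

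## 1 Introduction

Large networks change during their lifetime. Actuators are installed, fail and are taken out of service, and it is rarely practical to redesign the whole controller each time. It is therefore useful to know how much performance is lost if each actuator keeps the law it was first given.

Sometimes nothing is lost. Consider

$$\dot x=Ax+Bu+w,\tag{1}$$

with performance measured by the $H_\infty$ norm from $w$ to $(x,u)$. Lidström and Rantzer [1] showed that $u=B^TA^{-T}x$ is optimal when $A$ is symmetric and Hurwitz. Bergeling, Pates and Rantzer [2, 3] derived this law from a least-squares bound, and gave criteria for its optimality that also cover some nonsymmetric systems. They call the law *scalable*: the law of an actuator depends only on $A$ and on its own column of $B$, so other actuators can come and go.

Explicit optimal controllers have since been found for relaxation systems [4] and for classes of passive networks [5], and near-optimal ones for nearly symmetric state matrices [6]. These results give guarantees for particular laws. They leave open whether other laws, perhaps dynamic and centralized, could be both scalable and optimal for a much larger class of plants.

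We address this question with lower bounds that apply to all linear time-invariant laws. The price of scalability $\rho$, defined in Section 2, is the best factor by which fixed laws can approximate the redesigned optimum for every set of installed actuators. The results are as follows.

- For a square, stable, minimum-phase and strictly proper plant $P$, we have $\rho\le\|P(s)P(0)^{-1}\|_\infty$. If two buffers with leak rate $\varepsilon$ are appended to the plant, the price converges to exactly this number as $\varepsilon\to0$.
- For (1) with $A$ Hurwitz, and with no buffers appended, $\rho=1$ if and only if $A=A^T$.
- For static laws, the lower bound with buffers persists when actuators are only added and each new law may depend on all earlier actuators.

As an illustration, take one oscillator and two buffers,

$$A=\operatorname{diag}\left(\begin{bmatrix}-1&\kappa\\-\kappa&-1\end{bmatrix},-\varepsilon,-\varepsilon\right).$$

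The law $u=B^TA^{-T}x$ is within a factor $\sqrt{1+\kappa^2}$ of optimal for every $B$. For any smaller factor and all sufficiently small $\varepsilon$, there is a finite list of actuators for which no fixed laws achieve that factor on all subsets. This holds even if the designer knows the list in advance and uses laws of arbitrary order.

The lower bounds concern the worst case over lists of actuators. The lists may be long, and their columns are arbitrary real vectors.

### 1.1 Outline

Section 2 defines the price and proves the main theorem. Section 3 treats exact optimality and static laws. Section 4 discusses the scope of the results, and Section 5 relates them to earlier work.

### 1.2 Notation and preliminaries

The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbb C_+$ is the open right half-plane. The space $H_\infty$ consists of the bounded analytic matrix functions on $\mathbb C_+$, with norm $\|\cdot\|_\infty$. A signal and its Laplace transform are denoted by the same letter.

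We use three classical facts; see, for example, [12].

- **Montel's theorem.** Closed balls of $H_\infty$ are compact under locally uniform convergence.
- **Harnack's inequality.** A positive harmonic function $\psi$ on $\mathbb C_+$ satisfies $\psi(1)\le\psi(\varepsilon)/\varepsilon$ for $0<\varepsilon<1$.
- **Boundary uniqueness.** A function in $H_\infty$ has nontangential limits almost everywhere on the imaginary axis. If they vanish on a set of positive measure, the function is zero.

## 2 The price of scalability

Following [2], we consider systems of the form

$$M(s)y=Bu+w,\qquad B\in\mathbb R^{n\times m}.\tag{2}$$

We call $M$ a *plant* if it is an $n\times n$ real rational matrix with no finite poles in $\operatorname{Re}s\ge0$, and $P=M^{-1}$ is stable and strictly proper. System (1) with $A$ Hurwitz corresponds to $M=sI-A$.

For a proper real rational law $u=K(s)y$, let

$$J(B,K)=\left\|\begin{bmatrix}I\\K\end{bmatrix}(M-BK)^{-1}\right\|_\infty,\qquad \gamma(B)=\inf_KJ(B,K),$$

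where $J=\infty$ if $K$ is not internally stabilizing. For $r\ge1$, we say that $K$ is *$r$-optimal* for $B$ if $J(B,K)\le r\gamma(B)$.

The closed loop is a right inverse of $[M\ \ {-B}]$. This gives the least-squares bound of [2]:

$$\gamma(B)^{-2}\le|M(j\omega)^*p|^2+|B^Tp|^2\qquad\text{for all }\omega\in\mathbb R,\ |p|=1.\tag{3}$$

Regard the columns of $B$ as a list of available actuators. If those in a nonempty set $\mathcal I$ are installed, the loop consists of the corresponding columns $B_{\mathcal I}$ of $B$ and rows $K_{\mathcal I}$ of $K$.

**Definition 1.** The *price of scalability* and the *resonance peak* of a plant are

$$\rho(M)=\sup_B\ \inf_K\ \max_{\mathcal I}\frac{J(B_{\mathcal I},K_{\mathcal I})}{\gamma(B_{\mathcal I})},\qquad \mu(M)=\|M(s)^{-1}M(0)\|_\infty .$$

The supremum is over real matrices with $n$ rows and any finite number of columns.

The designer thus knows $M$ and $B$, and every law may use all measurements. The only restriction is that the laws do not depend on $\mathcal I$.

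Let

$$M_\varepsilon(s)=\operatorname{diag}\big(M(s),\,s+\varepsilon,\,s+\varepsilon\big),\qquad\varepsilon>0.$$

This is the plant together with two buffers of the kind studied in [2, Proposition 1]. The buffers have price one on their own, and $\mu(M_\varepsilon)=\mu(M)$.

**Theorem 1.** *Let $M$ be a plant.*

*(a) We have $\rho(M)\le\mu(M)$. More precisely, for every $B$ and $r>\mu(M)$ there is a scalar low-pass filter $\phi$ such that*

$$K(s)=-\phi(s)\,B^T\big(M(0)M(0)^T\big)^{-1}M(s)\tag{4}$$

*gives $r$-optimal laws for every subset of the actuators. If $M(s)=O(|s|)$ at infinity, $\phi$ can be chosen independently of $B$.*

*(b) We have $\displaystyle\lim_{\varepsilon\to0}\rho(M_\varepsilon)=\mu(M)$.*

**Remark 1.** For any class of plants that is closed under appending buffers with arbitrary leak rates, it follows that $\sup\rho=\sup\mu$.

**Remark 2.** For system (1), the law (4) reads $K=\phi\,B^TA^{-T}(I-sA^{-1})$. This is the law of [2] with a derivative term and a filter. If $M$ is block diagonal, each actuator measures only the blocks it acts on, and $\mu(M)$ is the largest peak of a block. The guarantee is then independent of the size of the network.

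We give two examples before the proof.

**Example 1.** Let $M$ be diagonal, with buffers $s+a_i$, $a_i>0$, and at least one mechanical node $s^2+2\zeta s+1$. If $\zeta\ge1/\sqrt2$, every such network has price one. If $0<\zeta<1/\sqrt2$, the supremum of the price over these networks is exactly $1/(2\zeta\sqrt{1-\zeta^2})$.

**Example 2.** The irrigation network in [2, Example 4] has a block diagonal state matrix, with blocks $\begin{bmatrix}-a_i&k_i\\0&-b_i\end{bmatrix}$ and positive parameters. The blocks of $M(s)^{-1}M(0)$ have diagonal entries $a_i/(s+a_i)$ and $b_i/(s+b_i)$, and upper right entry $-k_is/((s+a_i)(s+b_i))$. Hence

$$\max_i\frac{k_i}{a_i+b_i}\le\mu\le1+\max_i\frac{k_i}{a_i+b_i}.$$

With disturbances on all states as in (1), the law (4) therefore has a guarantee for all parameter values and all interconnections.

### 2.1 Proof of the upper bound

Put $G_0=M(0)M(0)^T$ and $G=G_0+BB^T$, and first take $\phi=1/(1+\tau s)$ with $\tau>0$. Then $M-BK=\phi\,(G+\tau sG_0)G_0^{-1}M$, so the closed loop is

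$$p=(G+\tau sG_0)^{-1}w,\qquad y=(1+\tau s)PG_0\,p,\qquad u=-B^Tp.$$

For $\operatorname{Re}s\ge0$ the inverse exists, and $p^*Gp\le\operatorname{Re}p^*w$. By (3) at $\omega=0$,

$$p^*Gp\le\|G^{-1}\|\,|w|^2\le\gamma(B)^2|w|^2.$$

With $\mu_\tau=\|(1+\tau s)PM(0)\|_\infty\ge1$, it follows that

$$|y|^2+|u|^2\le\mu_\tau^2\,|M(0)^Tp|^2+|B^Tp|^2\le\mu_\tau^2\,\gamma(B)^2|w|^2.$$

Since $P$ is strictly proper, $\mu_\tau\to\mu(M)$ as $\tau\to0$. Fix $\tau$ with $\mu_\tau<r$. The same computation applies to every $B_{\mathcal I}$.

If $M=O(|s|)$, then $K$ is proper. It is internally stabilizing because its Youla parameter $-B^T(G+\tau sG_0)^{-1}M$ is stable.

If $M=O(|s|^k)$ with $k>1$, take $\phi=(1+\tau s)^{-1}(1+\tau's)^{1-k}$, which makes $K$ proper. As $\tau'\to0$, this filter converges to the previous one in $H_\infty$. The closed loop is

$$\begin{bmatrix}P\\-\phi B^TG_0^{-1}\end{bmatrix}\big(I+\phi BB^TG_0^{-1}\big)^{-1}.$$

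At $\tau'=0$ the inverse equals $(1+\tau s)G_0(G+\tau sG_0)^{-1}$, which belongs to $H_\infty$. Inversion is continuous in $H_\infty$, so a small $\tau'$ preserves stability and $r$-optimality for each of the finitely many subsets. This proves (a). ∎

### 2.2 Proof of the lower bound

The idea is to give the buffers many weak actuators. Since every subset of them must perform well, together they are forced to regulate the buffers with very high gain. A strong actuator that connects the buffers to the plant then has to pass disturbances on immediately, which excites the resonance. A redesigned controller would let the buffers smooth the disturbances first.

Throughout, the plant is $M_\varepsilon$, with output $(y,z)$ and disturbance $(w_1,w_2)$, where $z$ and $w_2$ have two components. We still write $P=M^{-1}$. Let

$$D=\begin{bmatrix}0\\I_2\end{bmatrix},\qquad B_U=\begin{bmatrix}U\\I_2\end{bmatrix},\quad U\in\mathbb R^{n\times2}.$$

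The pair of actuators $\beta_iD$ is called a *pump* of strength $\beta_i>0$, and the pair $B_U$ is called a *link*. A set of pumps has total strength $\beta=(\sum\beta_i^2)^{1/2}$.

The first lemma bounds what a redesign achieves.

**Lemma 1.** *(a) If $B$ consists of pumps of total strength $\beta$ and $(\varepsilon+\beta)\|P\|_\infty\le2$, then $\gamma(B)\le2/(\varepsilon+\beta)$.*

*(b) If $B$ contains the link $B_U$, then for all $\varepsilon,h>0$,*

$$\gamma(B)\le g_h(U):=\Big\|\frac{h}{s+h}PU\Big\|_\infty+\|P\|_\infty+1+\frac1h.$$

*Proof.* For (a), use $u_i=-(\beta_i/\beta)z$. Then $y=Pw_1$, $z=w_2/(s+\varepsilon+\beta)$ and $|u|=|z|$.

For (b), use only the link, with the stabilizing law $u=-h(s+\varepsilon)s^{-1}z$. Then

$$u=-\frac{h}{s+h}w_2,\qquad z=\frac{s}{(s+\varepsilon)(s+h)}w_2,\qquad y=P(w_1+Uu),$$

and the triangle inequality gives the bound. ∎

Suppose that only pumps are installed, with laws $K_i$. Let $R$ be the closed-loop transfer matrix from $w$ to $-\sum\beta_iu_i$, and put

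$$L=-\frac1{s+\varepsilon}\sum_i\beta_iK_iD,\qquad S=(I+L)^{-1}.$$

A disturbance $w=Dc$ gives $y=0$ and $z=Sc/(s+\varepsilon)$. In particular, $RD=I-S$. If the laws are $r$-optimal and Lemma 1(a) applies, then $|\sum\beta_iu_i|\le\beta|u|$ yields

$$\|R(s)\|\le\frac{2r\beta}{\varepsilon+\beta},\qquad \|S(s)\|\le\frac{2r|s+\varepsilon|}{\varepsilon+\beta},\qquad s\in\mathbb C_+.\tag{5}$$

The second lemma shows that weak pumps with high gain expose the resonance peak.

**Lemma 2.** *Let $\varepsilon_\nu\to0$. For each $\nu$, consider a set of pumps for $M_{\varepsilon_\nu}$, with given laws and total strength $\beta^{(\nu)}\to0$. Suppose that:*

1. *the pump laws are $r$-optimal when only the pumps are installed;*
2. *for each $U\in\mathbb Q^{n\times2}$ and all large $\nu$, the link $B_U$ has a law that is $r$-optimal together with the unchanged pump laws;*
3. *the eigenvalues of $S_\nu(1)$ tend to zero.*

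*Then $r\ge\mu(M)$.*

*Proof.* By (5) and Montel's theorem, we may assume that $R_\nu\to[F\ \ H]$ locally uniformly, where $H=\lim(I-S_\nu)$. Both $F$ and $H$ are real on the positive real axis. By the third hypothesis, $\det H(1)=1$.

Fix $h>0$ and a rational $U$, and install the pumps and the link. For $w=Dc$, write the input of the link as $V_\nu c$. The output of the original plant is then $PUV_\nu c$. The pumps respond as if the disturbance were $(D+B_UV_\nu)c$. By Lemma 1(b),

$$\|V_\nu\|_\infty\le rg_h(U),\qquad\|PUV_\nu\|_\infty\le rg_h(U),\qquad\|R_\nu(D+B_UV_\nu)\|_\infty\le\beta^{(\nu)}rg_h(U).$$

For fixed $s\in\mathbb C_+$, any limit point $V$ of $V_\nu(s)$ therefore satisfies

$$\big(F(s)U+H(s)\big)V=-H(s),\qquad\|V\|\le rg_h(U),\qquad\|P(s)UV\|\le rg_h(U).\tag{6}$$

Since $g_h$ is continuous, a further limit shows that (6) has a solution $V$ for every real $U$.

We claim that $F=0$. Take $s$ real and close to $1$, so that $H(s)$ is invertible. By (6), $F(s)U+H(s)$ is invertible for every real $U$. Suppose that $F(s)a\ne0$ for some real vector $a$, and put

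$$c=H(s)^{-1}F(s)a,\qquad U=-ac^T/|c|^2.$$

Then $(F(s)U+H(s))c=0$, a contradiction. So $F$ vanishes on an interval, and hence identically.

It follows that $V=-I$ in (6) whenever $\det H(s)\neq0$. Such points are dense in $\mathbb C_+$, so $\|PU\|_\infty\le rg_h(U)$ for all real $U$ and all $h>0$. Replace $U$ by $tU$, divide by $t$, and let first $t\to\infty$ and then $h\to0$. This gives

$$\|PU\|_\infty\le r\,\|P(0)U\|\qquad\text{for all }U\in\mathbb R^{n\times2}.$$

Finally, let $v\in\mathbb C^n$. Choose $W\in\mathbb R^{n\times2}$ such that $WW^T$ is the orthogonal projection onto the span of $\operatorname{Re}v$ and $\operatorname{Im}v$. With $U=M(0)W$ we obtain

$$|P(s)M(0)v|=|P(s)UW^Tv|\le r|v|.$$

Hence $\mu(M)\le r$. ∎

The third lemma shows that scalability forces high gain. Its first step is a rounding argument of Shapley–Folkman type, and its last step is a matrix form of Bode's gain–phase relation.

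**Lemma 3.** *Fix $r\ge1$. Let $\beta=1/\log(1/\varepsilon)$ and $N=\lceil\varepsilon^{-2}\rceil$. Consider $N$ pumps of strength $\beta/\sqrt N$, with laws that are $r$-optimal for every nonempty subset of the pumps. Then, for the full set, the eigenvalues of $S(1)$ tend to zero as $\varepsilon\to0$.*

*Proof.* Let $\varepsilon$ be small. Write $L_i$ for the contribution of pump $i$ to $L$, and $L_{\mathcal I}=\sum_{i\in\mathcal I}L_i$.

*Step 1: subsets imitate every reduction of the gain.* A single pump has strength at most $\beta\varepsilon$. By (5),

$$\|I-(I+L_i)^{-1}\|_\infty\le2r\beta\le\tfrac12.$$

Hence $L_i\in H_\infty$ and $\|L_i\|_\infty\le4r\beta$.

Fix $s\in\mathbb C_+$ and $t\in(0,1]$. The polytope

$$\Big\{x\in[0,1]^N:\ \sum x_iL_i(s)=tL(s),\ \ \sum x_i=tN\Big\}$$

is nonempty and is cut out of the cube by nine real equations. A vertex $x$ of it therefore has at most nine coordinates in $(0,1)$. The set $\mathcal I=\{i:x_i>0\}$ has total strength at least $\beta\sqrt t$, and

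$$\|L_{\mathcal I}(s)-tL(s)\|\le36r\beta\le\frac1{12r}.$$

Apply (5) to $\mathcal I$. The first inequality there gives $\|(I+L_{\mathcal I})^{-1}\|\le1+2r\le3r$. Together with the second, this yields

$$\sigma_{\min}\big(I+tL(s)\big)\ge\max\Big\{\frac1{3r},\ \frac{\beta\sqrt t}{2r|s+\varepsilon|}\Big\}-\frac1{12r}.\tag{7}$$

*Step 2: a phase bound.* Let $\lambda=|\lambda|e^{j\varphi}$, $|\varphi|\le\pi$, be an eigenvalue of $I+L(s)$. By (7), $|1-t+t\lambda|\ge1/(4r)$ for $0<t\le1$. Taking $t=1$ shows that $\lambda\ne0$. Taking $t=1/(1+|\lambda|)$ gives $2\cos(\varphi/2)\ge1/(4r)$. Thus

$$|\varphi|\le\varphi_0:=2\arccos\frac1{8r}<\pi.$$

*Step 3: a gain bound at $s=\varepsilon$.* Let $t_0=(12r\varepsilon/\beta)^2<1$. By (7), each eigenvalue of $I+L(\varepsilon)$ satisfies $|1-t_0+t_0\lambda|\ge2$. Hence $|\lambda|\ge1/t_0$.

*Step 4: the gain cannot fall quickly.* Choose $\alpha$ with $1/2<\alpha<\pi/(2\varphi_0)$, depending only on $r$. By Step 2, the principal power $(I+L(s))^{-\alpha}$ is analytic on $\mathbb C_+$. The function

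$$\psi(s)=\operatorname{Re}\operatorname{tr}\,(I+L(s))^{-\alpha}$$

is therefore harmonic. It satisfies $\psi(s)\ge\cos(\alpha\varphi_0)\sum|\lambda|^{-\alpha}>0$, where the sum is over the two eigenvalues of $I+L(s)$. By Harnack's inequality and Step 3,

$$\psi(1)\le\frac{\psi(\varepsilon)}{\varepsilon}\le\frac{2t_0^\alpha}{\varepsilon}=2\big(12r\log(1/\varepsilon)\big)^{2\alpha}\varepsilon^{2\alpha-1}\longrightarrow0.$$

So both eigenvalues of $I+L(1)$ tend to infinity in modulus. ∎

*Proof of Theorem 1(b).* Part (a) gives $\rho(M_\varepsilon)\le\mu(M)$. Suppose that $\rho(M_{\varepsilon_\nu})<r$ along a sequence $\varepsilon_\nu\to0$.

Enumerate $\mathbb Q^{n\times2}$. Let the $\nu$th list of actuators consist of the pumps of Lemma 3 and the links $B_U$ for the first $\nu$ matrices $U$. By Definition 1, this list has laws that are $r$-optimal for every subset. This gives the first two hypotheses of Lemma 2, and Lemma 3 gives the third. Hence $r\ge\mu(M)$. ∎

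## 3 Exact optimality and static laws

### 3.1 Cases when the price is one

Corollary 2 of [2] treats $M=sE-A$ with $E\succ0$, $A\prec0$ and $EA=AE$. Theorem 1 shows that the commutation condition is necessary when slow buffers are present.

**Corollary 1.** *Let $M=sE-A$, with $E$ invertible and $E^{-1}A$ Hurwitz. Then $\rho(M_\varepsilon)=1$ for all $\varepsilon>0$ if and only if $A^{-1}E$ is symmetric. For symmetric $E$ and $A$, this means $EA=AE$.*

*Proof.* With $T=-A^{-1}E$ we have $M(s)^{-1}M(0)=(I+sT)^{-1}$. So $\mu(M)=1$ if and only if

$$j\omega(T-T^T)+\omega^2T^TT\succeq0\qquad\text{for all }\omega\in\mathbb R.$$

Dividing by $|\omega|$ and letting $\omega\to0$ from both sides shows that this requires $T=T^T$. That condition is also sufficient. Now apply Theorem 1. ∎

For system (1), the converse holds without any buffers.

**Theorem 2.** *Let $A\in\mathbb R^{n\times n}$ be Hurwitz. Then $\rho(sI-A)=1$ if and only if $A=A^T$.*

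*Proof.* If $A$ is symmetric, then $\mu=1$ and Theorem 1(a) applies. Suppose instead that $\rho=1$ and $A\ne A^T$. We show that one law would have to equal the least-squares solution on a whole interval of frequencies, and that this contradicts causality.

*Step 1: laws that are exactly optimal for all sets of small actuators.* Let $\mathcal B=\{b\in\mathbb R^n:|b|\le1/(4\|P\|_\infty)\}$, and take countably many copies of each actuator $b\in\mathcal B$.

Suppose that a law $k$ is $2$-optimal for $b$ alone. Since $\gamma(b)\le\|P\|_\infty$, the closed-loop map $T$ from $w$ to $u$ has norm at most $2\|P\|_\infty$. Hence $q:=kP=T/(1+Tb)$ lies in the ball of radius $4\|P\|_\infty$ in $H_\infty$.

For a finite set $B$ of actuators, stack the rows $q$ into a matrix $Q$. Then $r$-optimality implies

$$|P(s)f|^2+|Q(s)f|^2\le r^2\gamma(B)^2\,|f-BQ(s)f|^2,\qquad s\in\mathbb C_+,\ f\in\mathbb C^n.\tag{8}$$

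Each condition (8) is closed under locally uniform convergence. Since $\rho=1$, any finitely many of these conditions with $r>1$ can be met simultaneously within the ball. By the theorems of Montel and Tychonoff, we can assign a row $q\in H_\infty$ to every actuator so that (8) holds with $r=1$ for all finite sets.

*Step 2: an interpolation condition.* Fix an actuator $b$ with row $q$, and a frequency $\omega$ at which $q$ has a nontangential limit. Suppose that a unit vector $v\in\mathbb C^n$ satisfies

$$M(j\omega)^*v=Xv\quad\text{for some real }X=X^T\succ0.\tag{9}$$

We claim that

$$q(j\omega)M(j\omega)M(j\omega)^*v=-b^Tv.\tag{10}$$

Every real positive definite matrix is a finite sum of outer products of vectors in $\mathcal B$. For large $\eta>0$ we can therefore complete $b$ to a finite set with

$$BB^T=\eta I+AX+XA^T+X^2.$$

Under the law $u=-B^TX^{-1}y$, the vector $p=X^{-1}y$ satisfies $w=((sI-A)X+BB^T)p$. For $\operatorname{Re}s\ge0$ this gives

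$$2\operatorname{Re}p^*w\ge\eta|p|^2+|y|^2+|u|^2.$$

So this law is stabilizing and $\gamma(B)^2\le1/\eta$.

Now let $s\to j\omega$ in (8), along a horizontal sequence on which $Q(s)$ converges to some $Q_0$. The limiting inequality shows that $I-BQ_0$ is invertible. Choose $f$ with $f-BQ_0f=\eta v$, and put $y=P(j\omega)f$ and $u=Q_0f$. Then

$$M(j\omega)y-Bu=\eta v,\qquad|y|^2+|u|^2\le\eta.$$

By (9), the vector $\xi=(Xv,-B^Tv)$ has inner product $\eta$ with $(y,u)$. Also $v^*(A+X)=j\omega v^*$, so

$$|\xi|^2=\eta+2\operatorname{Re}v^*(A+X)Xv=\eta.$$

Equality thus holds in the Cauchy–Schwarz inequality, and $(y,u)=\xi$. Hence $f=M(j\omega)M(j\omega)^*v$ and $Q_0f=-B^Tv$. The row belonging to $b$ is (10).

*Step 3: condition (9) holds on an open set.* For $v\ne0$, define

$$\omega(v)=\frac{\operatorname{Im}v^*Av}{|v|^2},\qquad x=M(j\omega(v))^*v,\qquad V=[\operatorname{Re}v\ \ \operatorname{Im}v],\qquad Z=[\operatorname{Re}x\ \ \operatorname{Im}x].$$

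The number $v^*x$ is real, so $V^TZ$ is symmetric. On the open set $\mathcal O=\{v:V^TZ\succ0\}$, condition (9) holds with $\omega=\omega(v)$ and

$$X=Z(V^TZ)^{-1}Z^T+I-V(V^TV)^{-1}V^T.$$

To see that $\mathcal O$ is nonempty, it suffices to find a real $X\succ0$ such that $A^T+X$ has an eigenvalue on the imaginary axis, with an eigenvector $v$ whose real and imaginary parts are independent. Then $V^TZ=V^TXV\succ0$.

If $A^T$ has a nonreal eigenvalue $\lambda$, take $X=-(\operatorname{Re}\lambda)I$. Otherwise $A^T$ has a real invariant plane, on which it equals $\begin{bmatrix}-a_1&a_3\\0&-a_2\end{bmatrix}$ in an orthonormal basis, with $a_1,a_2>0$. On this plane take

$$X=\begin{bmatrix}a_1&-\delta a_3\\-\delta a_3&a_2\end{bmatrix},\qquad v=\begin{bmatrix}\sqrt{1-\delta}\\j\sqrt\delta\end{bmatrix},$$

and let $X$ be the identity on the orthogonal complement. For small $\delta>0$ we have $X\succ0$ and $(A^T+X)v=ja_3\sqrt{\delta(1-\delta)}\,v$.

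*Step 4: the contradiction.* The function $\omega(v)$ is the Rayleigh quotient of the Hermitian matrix $(A-A^T)/(2j)$, which is nonzero and has trace zero. Its critical points are eigenvectors of this matrix, so they are nowhere dense. Hence $\omega(\cdot)$ is a submersion on some nonempty open subset of $\mathcal O$.

For each $\omega$ in an interval, the corresponding level set is then a real hypersurface in $\mathbb C^n$. It has real dimension $2n-1$ and therefore spans $\mathbb C^n$. By (10), which is linear in $v$, the $H_\infty$ function

$$\big(q(s)M(s)M(-s)^T+b^T\big)/(s+1)^2$$

vanishes almost everywhere on that interval. By boundary uniqueness it vanishes identically.

Let $A^Te=\lambda e$ with $e\neq0$. Evaluating at $s=-\lambda\in\mathbb C_+$ and multiplying by $e$ gives $b^Te=0$. Since $b\in\mathcal B$ was arbitrary, $e=0$, a contradiction. ∎

### 3.2 The case when actuators are only added

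For static laws, the lower bound does not require that actuators be removed. A *static online rule* for a given plant receives columns $b_1,b_2,\dots$ one at a time. It assigns to $b_k$ a constant gain row, which may depend on $b_1,\dots,b_k$ and is never changed.

Let $\rho_+(M)$ be the infimum of those $r$ for which some such rule is $r$-optimal after every step of every sequence. Set $\rho_+(M)=\infty$ if there is no such $r$.

**Theorem 3.** *For every plant $M$, we have $\displaystyle\liminf_{\varepsilon\to0}\rho_+(M_\varepsilon)\ge\mu(M)$.*

*Proof.* Suppose that $r$-optimal rules exist along a sequence $\varepsilon\to0$. Put $\beta_i=2^i\varepsilon$, and let $N$ be the largest integer with $\beta_N\le1/\log(1/\varepsilon)$. Present pumps of strengths $\beta_1,\dots,\beta_N$ in this order, and let $K_i$ be their gains.

The total strength tends to zero, and any link may be presented next. It therefore suffices to verify the third hypothesis of Lemma 2.

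Fix a unit vector $c\in\mathbb C^2$, and define

$$a_0=1,\qquad a_i=|K_iDc|\ \ (i\ge1),\qquad d_k=\frac1{\beta_k}\Big|\varepsilon c-\sum_{i=1}^k\beta_iK_iDc\Big|\ \ (k\ge0).$$

With $k\ge1$ pumps installed, the steady state $(y,z)=(0,c)$ is produced by a constant disturbance of norm $\beta_kd_k$. Lemma 1(a) gives

$$\sum_{i=0}^ka_i^2\le4r^2d_k^2.$$

The triangle inequality gives $d_l\le\sum_{i=0}^l2^{i-l}a_i$. By Young's convolution inequality, the sums $\Sigma_k=\sum_{l=0}^kd_l^2$ thus satisfy

$$\Sigma_k\le4\sum_{i=0}^ka_i^2\le16r^2d_k^2=16r^2(\Sigma_k-\Sigma_{k-1}).$$

Since $\Sigma_0=1$, it follows that

$$d_N\ge\frac1{4r}\Big(1-\frac1{16r^2}\Big)^{-N/2}.$$

So $d_N$ grows at least as a positive power of $1/\varepsilon$, while $\beta_N\ge1/(2\log(1/\varepsilon))$. Therefore

$$(1+\varepsilon)|L(1)c|\ge\beta_Nd_N-\varepsilon\longrightarrow\infty$$

uniformly in $c$. Hence $S(1)\to0$, and Lemma 2 gives $r\ge\mu(M)$. ∎

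We can now identify a class on which the law of [2] has the best possible guarantee, even where it is not optimal.

**Corollary 2.** *Let $A$ be Hurwitz, $M=sI-A$ and $0<\zeta\le1$.*

*(a) If $-\operatorname{Re}v^*Av\ge\zeta|v^*Av|$ for all $v\in\mathbb C^n$, then $K=B^TA^{-T}$ is $\zeta^{-1}$-optimal for every $B$.*

*(b) If $A$ is normal and $\zeta$ is the least damping ratio $-\operatorname{Re}\lambda/|\lambda|$ of its eigenvalues, then*

$$\lim_{\varepsilon\to0}\rho(M_\varepsilon)=\lim_{\varepsilon\to0}\rho_+(M_\varepsilon)=1/\zeta.$$

*Proof.* Let $G=AA^T+BB^T$ and write $y=-A^Tp$. Then $u=-B^Tp$, $w=(G-sA^T)p$ and $|y|^2+|u|^2=p^*Gp$.

For $\operatorname{Re}s\ge0$, the number $-s\,p^*A^Tp$ lies in the sector $|\arg|\le\pi/2+\arccos\zeta$. Hence $|p^*w|\ge\zeta\,p^*Gp$. This proves stability and $J\le\zeta^{-1}\|G^{-1}\|^{1/2}$. Now (3) gives (a).

In (b), the matrix $\operatorname{diag}(A,-\varepsilon I_2)$ is normal and so satisfies the hypothesis of (a). Both prices are thus at most $1/\zeta$. Unitary diagonalization gives $\mu(M)=\max|\lambda|/|\operatorname{Re}\lambda|=1/\zeta$, and Theorems 1 and 3 give the lower bounds. ∎

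The example in the introduction is the case $\zeta=(1+\kappa^2)^{-1/2}$.

## 4 Scope of the results

### 4.1 The role of the buffers

The buffers cannot be omitted from Theorem 1(b). If the plant has a uniform amount of dissipation, a shifted version of the static law can do better than the resonance peak.

**Proposition 1.** *Let $A+A^T\preceq-2I$ and $\|A-A^T\|\le2\kappa$. Then, for every $B$, the law $K=B^T(A^T-\kappa I)^{-1}$ is $r$-optimal for (1) with*

$$r=\frac{1+\kappa}{\sqrt{1+2\kappa}}.$$

*Proof.* Write $y=(\kappa I-A^T)p$ and normalize so that $|p|=1$. Let $a=p^*Ap=-\sigma+j\omega$, so that $\sigma\ge1$ and $|\omega|\le\kappa$. Put

$$d=|\kappa-a|,\qquad t=|A^Tp|^2-|a|^2+|B^Tp|^2\ge0.$$

Then $|y|^2+|u|^2=d^2+t$, and (3) at the frequency $\omega$ gives $\gamma(B)^{-2}\le\sigma^2+t$. For $\operatorname{Re}s\ge0$,

$$|w|\ge|p^*w|=d\,\Big|s-a+\frac t{\kappa-\bar a}\Big|\ge\frac{\sigma d^2+(\kappa+\sigma)t}{d}>0.$$

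The closed loop is therefore stable. With $x=t/d^2$,

$$\frac{|y|^2+|u|^2}{\gamma(B)^2|w|^2}-1\le\frac{td^2(\kappa^2+\omega^2)+t^2\omega^2}{(\sigma d^2+(\kappa+\sigma)t)^2}\le\frac{\kappa^2(2x+x^2)}{(1+(1+\kappa)x)^2}\le\frac{\kappa^2}{1+2\kappa}.$$

The last step uses $(1+(1+\kappa)x)^2-(1+2\kappa)(2x+x^2)=(1-\kappa x)^2$. ∎

For large $\kappa$, the oscillator in the introduction thus has price at most about $\sqrt{\kappa/2}$ on its own. The buffers have price one on their own. Yet the price of the combination tends to $\sqrt{1+\kappa^2}$ as $\varepsilon\to0$. The price of a network can therefore be much larger than the prices of its parts.

### 4.2 Problem setups covered

The proof of Theorem 1(b) uses about $2\varepsilon^{-2}$ weak actuators, together with links whose gains are not bounded in advance. It gives no rate of convergence. It also does not exclude better laws for a restricted family of actuators, such as the edges of one fixed graph.

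On the other hand, the proof asks little of the design. Only the pump laws need to be fixed. The law of the link may be chosen afterwards, with full knowledge of what is installed.

## 5 Comparison to other work

### 5.1 Comparison to closed-form synthesis

The criteria in [2, 3] certify a proposed law for a given plant and a given input matrix. They can hold for nonsymmetric $A$, as Example 3 of [2] shows. Theorem 2 shows that optimality for all sets of actuators is limited to the symmetric class of [1], even among dynamic laws.

The work [6] bounds the loss of particular controllers in terms of the asymmetry of $A$. Corollary 2(a) and Proposition 1 are estimates in that spirit. Theorem 1(a) needs no closeness to symmetry, and Theorem 1(b) matches it with a bound over all linear time-invariant laws. The law (4) combines the least-squares solution of [2] with the filtered plant inverse familiar from internal model control [13].

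### 5.2 Comparison to reliable and plug-and-play control

Reliable $H_\infty$ control [9, 10] guarantees a common norm bound over a prescribed family of actuator failures. Here each set of actuators is instead compared with its own optimum. This is what forces the weak pumps to be active, and it is the source of the lower bound.

Plug-and-play control [11] develops methods for incorporating new devices into a running controller. Theorems 1 and 3 limit what such methods can guarantee in the present setting if existing laws are left unchanged.

### 5.3 Comparison to design with limited model information

The use of a worst-case ratio to compare design methods follows Langbort and Delvenne [7] and Farokhi, Langbort and Johansson [8]. They treat linear quadratic problems in which each subcontroller is designed from a part of the plant model. In our problem the model and the list of actuators are fully known, and only the installed subset is unknown. We are not aware of an earlier lower bound for this problem.

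## 6 Conclusions and future work

For system (1) with $A$ Hurwitz, scalability has price one exactly when $A$ is symmetric. For the stable minimum-phase plants considered here, the price is at most the resonance peak, and it converges to the peak when two increasingly slow buffers are appended. In that limit the closed-form law (4) has the best possible guarantee. For normal state matrices, so does the static law $B^TA^{-T}$.

Two questions remain open. One is to determine $\rho(M)$ for a general fixed plant without appended buffers. The other is to determine the price for dynamic laws when actuators are only added, a case covered by neither Theorem 1(b) nor Theorem 3.
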